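# Active Sets of Adaptively Iterative Thresholding: Period Two for the Hard Rule, Chaos for the Others

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptively iterative thresholding (AIT) algorithms look for a sparse solution of $y=Ax$ by keeping $k$ components at each iteration. Suppose that $k$ exceeds the true sparsity level and that $A$ is incoherent. It is known that the selected set then contains the true support after finitely many iterations. We ask what the other selected indices do, and find a dichotomy among regular scale-invariant thresholding rules.

For the hard rule, the selected set of every bounded run eventually has period one or two, with no condition on the matrix, the data or the step size. For every other rule, including soft, half, SCAD and MCP thresholding, it can be chaotic while the iterates converge exponentially fast. Precisely, there are open sets of matrices of arbitrarily small coherence and of sparse signals such that each history of selected sets occurs with exponentially small probability. Almost every history is therefore aperiodic, and overestimating the sparsity by one is enough. For the soft, SCAD and MCP rules, it is moreover undecidable whether a given index ever becomes a false positive.

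## 1. Introduction

A basic problem of compressed sensing is to recover a vector $x^*\in\mathbf R^N$ with $k^*$ nonzero components from
$$y=Ax^*,\qquad A\in\mathbf R^{M\times N},\quad M<N. \tag{1.1}$$
Iterative thresholding algorithms alternate a Landweber step with a componentwise nonlinearity. Common choices are the hard [4], soft, half [6], SCAD [7] and MCP [8] rules. An AIT algorithm takes as its threshold the $(k+1)$-th largest magnitude of the current vector, so its only parameter is the specified sparsity level $k$.

The hard and soft algorithms with $k=k^*$ were analyzed in [3, 5]. Zeng, Lin and Xu [1] treated a whole class of rules and allowed $k>k^*$, which is the practical case since $k^*$ is rarely known. Let $\mu$ be the coherence of $A$ and $c\in[0,1]$ the boundedness parameter of the rule. They proved that if $k\ge k^*$ and $(3+c)k\mu<1$, then the iterates converge exponentially fast, and the true support $I^*$ satisfies $I^*\subset I^{(t)}$ for large $t$, where $I^{(t)}$ is the selected (active) set. They proposed the selection process as a tool for feature screening.

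This inclusion leaves $k-k^*$ surplus indices undetermined, and a user who reads off $I^{(t)}$ sees them together with the true ones. Do they settle down? For a fixed threshold, there is an extensive theory of finite identification [9, 10, 11]. It does not apply here, because the threshold and the surplus components tend to zero together.

In this paper we answer the question, and the answer separates rules that the convergence theory treats alike. With the hard rule the active set eventually alternates between at most two values. With any other rule it need not become periodic at all, however small $k\mu$ is.

Section 2 describes the algorithms. Section 3 states the results, and Section 4 proves them. Section 5 discusses related work, and Section 6 concludes.

## 2. Adaptively Iterative Thresholding Algorithms

### 2.1. Notation

We write $|z|_{[j]}$ for the $j$-th largest magnitude among the components of $z$, $e_j$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector, and $u_+=\max\{u,0\}$. The norm $\|\cdot\|$ is the Euclidean or spectral norm. Except in Theorem 1, the columns $A_j$ have unit norm and $\mu=\max_{i\ne j}|\langle A_i,A_j\rangle|$. We put $\ell=k-k^*$.

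### 2.2. AIT algorithms

A *rule* is a function $f:[1,\infty)\to[0,\infty)$, and its *shrinkage* is $\sigma(u)=u-f(u)$. It acts at threshold $\tau$ by
$$f_\tau(u)=\operatorname{sign}(u)\,\tau f(|u|/\tau)\quad(|u|\ge\tau>0),\qquad f_0(u)=u .$$
We assume throughout:

1. **Monotonicity.** $f$ is nondecreasing.
2. **Boundedness.** $0\le\sigma\le c$ for some $c\le1$.
3. **Regularity.** $f$ is continuous, it is $C^2$ outside a finite set, $f'$ is bounded, and $u\sigma'(u)\to0$ as $u\to\infty$.

The first two assumptions come from [1]. Scale invariance and regularity are additional, and all the usual rules have them.

**Example 1.** The hard rule has $\sigma\equiv0$, and the soft rule has $\sigma\equiv1$.

**Example 2.** SCAD has $\sigma(u)=\min\{1,(a-u)_+/(a-2)\}$ with $a>2$. MCP has $\sigma(u)=(a-u)_+/(a-1)$ with $a>1$.

**Example 3.** The $l_q$ rule ($0<q<1$; half thresholding is $q=1/2$) has $\sigma$ proportional to $f^{q-1}$ and $\sigma(1)=q/(2-q)$. Differentiation gives $f'\le2$ and $u\sigma'(u)=O(u^{q-1})$.

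**Algorithm 1.** Start from $x^{(0)}=0$ and repeat the following steps.

1. Compute $z^{(t+1)}=x^{(t)}+A^T(y-Ax^{(t)})$.
2. Let $I^{(t+1)}$ index the $k$ largest magnitudes of $z^{(t+1)}$, with ties going to the smaller index. Set $\tau=|z^{(t+1)}|_{[k+1]}$.
3. Put $x_i^{(t+1)}=f_\tau(z_i^{(t+1)})$ for $i\in I^{(t+1)}$, and $x_i^{(t+1)}=0$ otherwise.

As in [2], exactly $k$ indices are selected. The version in [1] discards components that tie with the threshold. The two versions have the same iterates unless $|z^{(t)}|_{[k]}=|z^{(t)}|_{[k+1]}>0$ for some $t$, and they always agree if $f(1)=0$.

We recall why the algorithm converges when $k\ge k^*$ (cf. [1, 2]). Put $e=\mu\|x^{(t)}-x^*\|_1$. Then $\|z^{(t+1)}-x^*\|_\infty\le e$. Also $\tau\le e$, since one of the $k+1$ largest components lies outside $I^*$. A selected index thus has error at most $(1+c)e$, and an unselected index of $I^*$ has error at most $2e$. Hence
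$$\|x^{(t+1)}-x^*\|_1\le(3+c)k\mu\,\|x^{(t)}-x^*\|_1. \tag{2.1}$$

## 3. Long-Run Analysis of the Active Set

We begin with the hard rule.

**Theorem 1.** *Let $f$ be the hard rule. Let $A$, $y$, $x^{(0)}$ and $1\le k<N$ be arbitrary, and suppose that the iterates are bounded.*

*(i) For all large $t$, $I^{(t+2)}=I^{(t)}$ and $\operatorname{sign}x^{(t+2)}=\operatorname{sign}x^{(t)}$.*

*(ii) The even and the odd iterates both converge exponentially fast. Let $w_t$ be $x^{(t)}$ minus the corresponding limit. Either $w_t=0$ for large $t$, or $\|w_{t+1}\|/\|w_t\|$ is eventually nondecreasing and tends to a singular value of a $k\times k$ submatrix of $I-A^TA$.*

Since the columns need not be normalized, the theorem covers every constant step size. It makes no nondegeneracy assumption, and the limit may have fewer than $k$ nonzero components.

Period two does occur at arbitrarily small coherence. Take $x^*=e_1$, $k=2$, $\langle A_1,A_2\rangle=-\varepsilon$ and $\langle A_2,A_3\rangle=-2\varepsilon$, with all other inner products involving $A_1,A_2,A_3$ equal to zero. Then $I^{(t)}$ alternates between $\{1,2\}$ and $\{1,3\}$.

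For the other rules the behavior is different. Below, sets of matrices are open relative to the matrices with unit columns, and a signal supported on $I^*=\{1,\dots,k^*\}$ is viewed as a point of $\mathbf R^{k^*}$.

**Theorem 2.** *Let $f$ be any rule other than the hard rule, and let $k>k^*\ge8$ and $\varepsilon_0>0$. There are $M<N$, a nonempty open set $\mathcal A$ of $M\times N$ matrices, and a nonempty open set of signals $\Omega\subset(1,3)^{k^*}$, such that every $A\in\mathcal A$ satisfies $k\mu<\varepsilon_0$ and the following.*

*(i) For every $x^*\in\Omega$, we have $I^*\subset I^{(t)}$ for all $t\ge1$, and $x^{(t)}\to x^*$ exponentially fast.*

*(ii) For every $T$ and all index sets $L_1,\dots,L_{2T}$,*
$$\operatorname{vol}\{x^*\in\Omega:\ I^{(t)}=L_t\text{ for }1\le t\le2T\}\le2^{k^*+1}(20/21)^T. \tag{3.1}$$

*In particular, for almost every $x^*\in\Omega$ the sequence $(I^{(t)})$ is not eventually periodic.*

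By (3.1), the number of distinct histories grows exponentially with their length. For $x^*$ uniform on $\Omega$, the history has entropy growing linearly in time, and this is the sense in which we call it chaotic. The phenomenon survives perturbation of both $A$ and $x^*$. It does not come from ties either: the proof shows that for almost every $x^*\in\Omega$, the set $I^{(t)}$ is exactly the support of the iterate of [1].

The two theorems characterize the hard rule.

**Corollary 1.** *The following statements about a rule are equivalent.*

*(a) It is the hard rule.*

*(b) Whenever $k\ge k^*$ and $(3+c)k\mu<1$, the sequence $(I^{(t)})$ is eventually periodic.*

*(c) Statement (b) holds for almost every pair $(A,x^*)$, for each choice of $M,N,k$ and $I^*$.*

Indeed, (a) implies (b) by (2.1) and Theorem 1, and (b) implies (c). By Theorem 2 and Fubini's theorem, (c) implies (a).

For the piecewise linear rules, the surplus index can carry out any computation.

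**Theorem 3.** *Let $f$ be the soft rule, or SCAD or MCP with rational parameter, and fix $\varepsilon_0>0$. The following problem is undecidable. Given a rational $A$ with $M<N$, a rational $x^*$ and an index $j\notin I^*$, where $k=k^*+1$ and $k\mu<\varepsilon_0$, decide whether $x_j^{(t)}\ne0$ for some $t$.*

**Remark 1.** A selected column reads the current error and writes back to it with the same weights, because $A^TA$ is symmetric. The column that sets the threshold reads the error but is not selected. It acts only through the dependence of $f_\tau(u)$ on $\tau$. That dependence is absent exactly for the hard rule, and the symmetry then yields a Lyapunov function. For any other rule, the threshold is a feedback signal that can be designed freely.

## 4. Proofs of Theorems 1–3

The notation of Section 4.2 is used in Sections 4.3 and 4.4. All other symbols are local to their subsection.

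### 4.1. The hard rule

Fix a sequence $(I_t)$ of $k$-element index sets, and let $P_t$ be the coordinate projection onto $I_t$. Let $B$ be a symmetric matrix and $h$ a vector. We call $(x_t)$ *$(B,h)$-adapted* if there are sets $F_t=F_{t+2}$ such that, for all large $t$ and with $z_t=Bx_{t-1}+h$:

- $x_t=P_tz_t$ and $F_t\subset I_t$;
- if $i\in I_t\setminus F_t$ and $j\notin I_t$, then either $|z_{t,i}|>|z_{t,j}|$, or $|z_{t,i}|=|z_{t,j}|$ and $i<j$.

Thus the indices in $F_t$ are kept unconditionally and the others compete for the remaining places. The first lemma shows that this property survives subtraction of the limit.

**Lemma 1.** *Let $(x_t)$ be bounded and $(B,h)$-adapted. Then $x_t=v_t+w_t$, where $v_{t+2}=v_t=P_t(Bv_{t-1}+h)$ for large $t$, $\|w_t\|=O(q^t)$ for some $q<1$, and $(w_t)$ is $(B,0)$-adapted.*

**Proof.** Throughout, $t$ is large and $z=z_{t+1}$. Call an index *entering* if it is in $I_{t+1}\setminus I_{t-1}$, and *leaving* if it is in $I_{t-1}\setminus I_{t+1}$. There are equally many of each kind, and none lies in $F_{t+1}=F_{t-1}$. So $|z_i|\ge|z_j|$ whenever $i$ is entering and $j$ is leaving.

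*Step 1: energy.* Put
$$E(x,x')=\|x\|^2+\|x'\|^2-2\langle x',Bx\rangle-2\langle h,x+x'\rangle,\qquad E_t=E(x_{t-1},x_t).$$
By symmetry of $B$,
$$E_t-E_{t+1}=\|x_{t-1}-z\|^2-\|x_{t+1}-z\|^2=\alpha_t+\beta_t,$$
where
$$\alpha_t=\|x_{t-1}-P_{t-1}z\|^2,\qquad \beta_t=\|P_{t+1}z\|^2-\|P_{t-1}z\|^2\ge0 .$$
Hence $E_t$ decreases to a finite limit $E_\infty$, and $\alpha_t\to0$.

Restrict $E$ to pairs supported on $(I_{t-1},I_t)$. Its gradient at $(x_{t-1},x_t)$ has norm $2\sqrt{\alpha_t}$. If a pair of sets occurs infinitely often, then by boundedness the restriction to that pair has a critical point with value $E_\infty$. A quadratic polynomial differs from its critical value by at most a constant times its squared gradient. There are finitely many pairs, so
$$E_t-E_\infty\le C\alpha_t\le C(E_t-E_{t+1}).$$
Therefore $\alpha_t+\beta_t=O(q^{2t})$ for some $q<1$.

*Step 2: a finite limit set.* If $i$ is entering and $j$ is leaving, then $(|z_i|-|z_j|)^2\le z_i^2-z_j^2\le\beta_t$. So $x_{t+1}$ is within $O(q^t)$ of a signed permutation of $x_{t-1}$. The sorted magnitudes of $x_t$ therefore converge at rate $O(q^t)$ along each parity. Consequently $x_t=v_t+w_t$, where $v_t$ ranges over a finite set and $\|w_t\|=O(q^t)$.

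A quantity that takes finitely many values and tends to zero is eventually zero. So, with $\zeta=Bv_t+h$,
$$v_{t+1}=P_{t+1}\zeta,\qquad v_{t-1}=P_{t-1}\zeta,\qquad |\zeta_i|\ge|\zeta_j|\quad(i\in I_{t+1}\setminus F_{t+1},\ j\notin I_{t+1}). \tag{4.1}$$
For the same reason, $|\zeta_i|$ has a common value $\theta$ on all entering and leaving indices. It follows that $w_{t+1}=P_{t+1}Bw_t$.

*Step 3: $v_t$ has period two.* Suppose that $v_{t+1}\ne v_{t-1}$, so that $\theta>0$. Applying (4.1) at times $t-1$ and $t+1$ gives $P_tBv_{t-1}=v_t-P_th=P_tBv_{t+1}$. Since $w_t=P_tw_t$, we get $\langle v_{t+1}-v_{t-1},Bw_t\rangle=0$.

Now $z=\zeta+Bw_t$, and $\theta$ belongs to a finite set. For large $t$, $z_i$ thus has the sign of $\zeta_i$ on the entering and leaving indices, and there $\zeta_i(Bw_t)_i=\theta(|z_i|-\theta)$. Hence
$$\sum_{i\text{ entering}}|z_i|=\sum_{j\text{ leaving}}|z_j| .$$
Each term on the left is at least each term on the right, so all the terms are equal. By the tie rule, every entering index is smaller than every leaving index. The sum of the indices in $\operatorname{supp}v_{t+1}$ is therefore smaller than that in $\operatorname{supp}v_{t-1}$. This can happen only finitely often along each parity, so eventually $v_{t+1}=v_{t-1}$.

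*Step 4: the remainder is adapted.* The sets $F'_t=F_t\cup\operatorname{supp}v_t\subset I_t$ eventually have period two. Let $i\in I_{t+1}\setminus F'_{t+1}$ and $j\notin I_{t+1}$. Then $\zeta_i=0$, and so $\zeta_j=0$ by (4.1). Thus $z$ and $Bw_t$ agree at $i$ and $j$. This shows that $(w_t)$ is $(B,0)$-adapted with the sets $F'_t$. ∎

The next lemma removes the leading term of the remainder.

**Lemma 2.** *Let $(w_t)$ be $(B,0)$-adapted and not eventually zero. Then $\|w_{t+1}\|/\|w_t\|$ is eventually nondecreasing, and its limit $\rho>0$ is a singular value of a $k\times k$ submatrix of $B$. Moreover, there is a $(B,0)$-adapted sequence that is $O((q\rho)^t)$ for some $q<1$.*

**Proof.** If one late term vanished, all later ones would vanish too, so $w_t\ne0$ for large $t$. The comparison of entering and leaving indices gives $\|P_{t-1}Bw_t\|\le\|w_{t+1}\|$. Hence
$$\|w_t\|^2=\langle w_t,Bw_{t-1}\rangle=\langle P_{t-1}Bw_t,w_{t-1}\rangle\le\|w_{t+1}\|\,\|w_{t-1}\| .$$
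So the ratios increase to some $\rho\in(0,\|B\|]$, and $\rho^{-t}w_t$ is bounded and $(B/\rho,0)$-adapted.

Lemma 1 gives $\rho^{-t}w_t=v_t+w_t'$. The periodic part is nonzero, since otherwise the limiting ratio would be at most $q\rho$. For large $t$,
$$P_{t+1}BP_tv_t=\rho v_{t+1},\qquad P_tBP_{t+1}v_{t+1}=\rho v_t,$$
so $\rho$ is a singular value of $P_{t+1}BP_t$. The sequence $\rho^tw'_t$ has the remaining property. ∎

**Proof of Theorem 1.** The iterates are $(I-A^TA,\,A^Ty)$-adapted to $I_t=I^{(t)}$, with $F_t=\emptyset$. Lemmas 1 and 2 give (ii).

Apply Lemma 2 repeatedly. The limiting ratios decrease strictly and lie in a finite set, so we reach a $(B,0)$-adapted sequence that is eventually zero. For that sequence all comparisons are ties. Hence $I_t\setminus F_t$ consists of the $k-|F_t|$ smallest indices outside $F_t$, and $I_{t+2}=I_t$.

Finally, for large $t$ we now have $w_{t+2}=(P_tBP_{t+1})(P_tBP_{t+1})^Tw_t$, and this matrix is positive semidefinite. Along each parity, every component of $x^{(t)}$ is thus a finite sum of geometric sequences with nonnegative ratios. Its sign is eventually constant. ∎

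### 4.2. The rescaled iteration

Let $I^*=\{1,\dots,k^*\}$, let $x^*$ be positive on $I^*$, and write $I-A^TA=\varepsilon W$.

**Lemma 3.** *Suppose that $x^*-x^{(t)}=\nu d$ with $\nu>0$. Put $r=Wd$ and $X_i=x_i^*/(\varepsilon\nu)$, and assume that $X_i>2\|r\|_\infty$ for $i\in I^*$. Let $L$ index the $\ell$ largest $|r_j|$ outside $I^*$, and let $\tau$ be the next largest. Then $I^{(t+1)}=I^*\cup L$ and $x^*-x^{(t+1)}=\varepsilon\nu d'$, where*
$$d'_i=r_i+\psi_i\ \ (i\in I^*),\qquad d'_j=f_\tau(r_j)\ \ (j\in L),\qquad d'_j=0\ \text{ otherwise}.$$
*Here $\psi_i=\tau\sigma((X_i-r_i)/\tau)$, with $\psi_i=0$ if $\tau=0$.*

**Proof.** We have $z^{(t+1)}=x^*-\varepsilon\nu r$. The components in $I^*$ are positive and exceed all the others in magnitude, and the threshold is $\varepsilon\nu\tau$. The formulas follow from oddness and scale invariance. ∎

To cancel the terms $\psi_i$, we store information in differences of true components. For $4n\le k^*$ let
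$$U=[e_1-e_2,\ \dots,\ e_{2n-1}-e_{2n}],\qquad V=[e_{2n+1}-e_{2n+2},\ \dots,\ e_{4n-1}-e_{4n}].$$
Take a symmetric $n\times n$ matrix $D$, an index set $J$ disjoint from $I^*$, and vectors $b_j\in\mathbf R^n$ for $j\in J$. Define
$$W_0=\tfrac12(UDV^T+VDU^T)+\sum_{j\in J}\big(e_jb_j^TU^T+Ub_je_j^T\big). \tag{4.2}$$
This matrix is symmetric with zero diagonal. For $r=W_0d$,
$$U^Tr=DV^Td+2\sum_{j\in J}d_jb_j,\qquad V^Tr=DU^Td,\qquad r_j=\langle b_j,U^Td\rangle\quad(j\in J). \tag{4.3}$$
The part of $r$ on $I^*$ equals $\frac12UU^Tr+\frac12VV^Tr$, and $r$ vanishes outside $I^*\cup J$.

### 4.3. The other rules

We design the threshold so that two iterations apply a tent map to one coordinate of the error, and so that a surplus index records which side of the tent was used.

**The model map.** The function $g(u)=f(u)/u$ is continuous, is less than $1$ somewhere, and tends to $1$. So $g'(u_0)>0$ at some $u_0>1$ near which $f$ is $C^2$. Put
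$$g_0=g(u_0)>0,\qquad \alpha=f'(u_0),\qquad \kappa=u_0^2g'(u_0)>0 .$$
At $(w,\tau)=(1,1/u_0)$, the function $f_\tau(w)$ has value $g_0$ and gradient $(\alpha,-\kappa)$.

Take $n=2$ and a small $\gamma>0$. Let $D$ be the positive definite square root of the matrix $Q$ below, and set
$$Q=2\ell g_0\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad b=(1,1)^T,\qquad b_\pm=\Big(\frac1{u_0}-\frac{3g_0\gamma}{\kappa},\ \frac{g_0+\alpha\pm9g_0/2}{\kappa}\Big)^T .$$
For $s=\pm$ and $v=(1,\xi)^T$ with $|\xi|\le3\gamma/2$, define
$$\Phi_s(v)=Qv+2\ell f_{\langle b_s,v\rangle}(\langle b,v\rangle)\,b .$$
The second component of $\Phi_s(v)$ divided by the first is
$$\frac{g_0(\xi-1)+f_\tau(1+\xi)}{g_0(2-\xi)+f_\tau(1+\xi)},\qquad\text{evaluated at }\tau=\langle b_s,v\rangle .$$
As a function of $(\xi,\tau)$, this quotient vanishes at $(0,1/u_0)$ and has gradient $(g_0+\alpha,-\kappa)/(3g_0)$ there. Substituting $\tau=\langle b_s,v\rangle$ gives
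$$\Phi_{s,2}(v)/\Phi_{s,1}(v)=\gamma-\tfrac32s\xi+R_s(\xi),\qquad R_s=O(\gamma^2),\quad R_s'=O(\gamma). \tag{4.4}$$
Also $\Phi_{s,1}(v)=6\ell g_0+O(\gamma)$, whereas $\|Q\|=(3+\sqrt5)\ell g_0$. We fix $\gamma<1/4$ so small that, for all these $\xi$, the ratio $\langle b,v\rangle/\langle b_s,v\rangle$ stays inside a compact interval of $(1,\infty)$ on which $f$ is $C^2$, and
$$|R_s|\le\gamma/100,\qquad|R_s'|\le1/100,\qquad\|Q\|\le0.89\,\Phi_{s,1}(v),\qquad 0<\langle b_s,v\rangle<\langle b,v\rangle. \tag{4.5}$$

**The matrices.** In (4.2) let $J=P\cup\{j_+,j_-\}$, where $|P|=\ell$, $b_j=b$ for $j\in P$, and $b_{j_\pm}=b_\pm$. Let $K=P'\cup\{q_+,q_-\}$ be a further set of indices, with $|P'|=\ell-1$. Put
$$h_{q_\pm}=D^{-1}(1,\pm1)^T,\qquad h_j=D^{-1}(2,0)^T\ \ (j\in P'),\qquad W_1=\sum_{j\in K}\big(e_jh_j^TV^T+Vh_je_j^T\big).$$
We shall choose $\delta$ small, and then $\varepsilon$ small depending on $\delta$. Let $\mathcal A$ consist of the matrices with unit columns for which every entry of $W-W_0-\delta W_1$ has magnitude less than $\delta^3$.

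The set $\mathcal A$ is open, and its members have $\mu=O(\varepsilon)$. To see that it is nonempty, take the square root of $I-\varepsilon(W_0+\delta W_1)$ on $I^*\cup J\cup K$. Form its direct sum with any matrix that has unit columns, more columns than rows, and coherence below $\varepsilon\delta^3$. The vertices of a regular simplex of large dimension will do.

**The states.** At an even time, write $x^*-x^{(t)}=\nu d$ and $\lambda_i=\log(x_i^*/(\varepsilon\nu))$ for $i\in I^*$. Let $\mathcal K$ be the set of states $\omega=(d,\lambda)$ with $d$ supported on $I^*\cup K$ and
$$U^Td=v=(1,\xi)^T,\qquad|\xi|\le\tfrac32\gamma,\qquad\eta:=V^Td\ \text{ satisfies }\ \|\eta\|\le\delta^2,$$
$$\|d\|_\infty\le4,\qquad\lambda_i\ge\log(1/\varepsilon),\qquad|\lambda_i-\lambda_j|\le\log3 .$$
We write $\mathcal O(\delta^p)$ for a function on $\mathcal K$ whose size *and Lipschitz constant*, in the maximum norm, are at most $C\delta^p$. Constants $C$ do not depend on $\delta$, $\varepsilon$, $N$ or $A\in\mathcal A$.

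**Lemma 4.** *There are four maps $\omega\mapsto\omega^+$, defined on all of $\mathcal K$ and indexed by $(s,s')\in\{+,-\}^2$, such that*
$$\begin{aligned}
\xi^+&=\gamma-\tfrac32s\xi+R_s(\xi)+\mathcal O(\delta),&\qquad \eta^+&=Q\eta/m+\mathcal O(\delta^3),\\
d^+&=\frac{U\Phi_s(v)+VQ\eta}{2\Phi_{s,1}(v)}+\mathcal O(\delta),&\qquad \lambda^+&=\lambda-\log(\varepsilon^2m)\mathbf 1,
\end{aligned}\tag{4.6}$$
*where $m=\Phi_{s,1}(v)+\mathcal O(\delta)$. From any state in $\mathcal K$, two iterations of Algorithm 1 apply one of these maps, with $\nu^+=\varepsilon^2m\nu$. The two active sets are $I^*\cup P$ and $I^*\cup P'\cup\{q_{s'}\}$. If $|\xi|>C\delta$, then $s=s'=\operatorname{sign}\xi$.*

**Proof.** All vectors to which $W$ is applied below are supported on $I^*\cup J\cup K$ and are $\mathcal O(1)$. Hence $W-W_0-\delta W_1$ contributes $\mathcal O(\delta^3)$ to each component, and Lemma 3 applies when $\varepsilon$ is small.

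*The shrinkage terms.* Regard $\psi_i$ as a function of $(r_i,\tau,\lambda_i)$, for $|r_i|\le C$, $0<\tau\le C$ and $\lambda$ as in $\mathcal K$. This domain is convex. With $u_i=(e^{\lambda_i}-r_i)/\tau$, the three partial derivatives are
$$-\sigma'(u_i),\qquad\sigma(u_i)-u_i\sigma'(u_i),\qquad(\tau u_i+r_i)\sigma'(u_i).$$
For small $\varepsilon$ we have $u_i\ge\varepsilon^{-1/2}$ and $u_i/u_j\le4$. By regularity, we can take $\varepsilon$ so small that $|u\sigma'(u)|\le\delta^3$ for $u\ge\varepsilon^{-1/2}$. Then $|\sigma(u_i)-\sigma(u_j)|\le\delta^3\log4$. So if $r=\mathcal O(1)$ and $\tau=\mathcal O(\delta^p)$ with $p\in\{0,1\}$, then
$$\psi=\mathcal O(\delta^p),\qquad U^T\psi=\mathcal O(\delta^3),\qquad V^T\psi=\mathcal O(\delta^3). \tag{4.7}$$
The same holds in the second iteration, where $\lambda$ is replaced by $\lambda+\log(1/\varepsilon)\mathbf 1$.

*First iteration.* By (4.3), $r_j=\langle b_j,v\rangle+\mathcal O(\delta^3)$ for $j\in J$. Every other component outside $I^*$ has size at most $C\delta^3$. So $L=P$ by (4.5), and $\tau=r_{j_s}$, where $r_{j_s}$ is the larger of $r_{j_+}$ and $r_{j_-}$. Their difference is $9g_0\xi/\kappa+\mathcal O(\delta^3)$, so $s=\operatorname{sign}\xi$ if $|\xi|>C\delta$.

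For each fixed $s$, the formulas of Lemma 3 with $L=P$ and $\tau=r_{j_s}$ make sense on all of $\mathcal K$. By (4.3) and (4.7) they give $d'=\mathcal O(1)$, supported on $I^*\cup P$, with
$$U^Td'=D\eta+\mathcal O(\delta^3),\qquad V^Td'=Dv+\mathcal O(\delta),\qquad d'_j=f_{\langle b_s,v\rangle}(\langle b,v\rangle)+\mathcal O(\delta^3)\quad(j\in P).$$
The last estimate uses that $f$ is $C^2$ near $u_0$.

*Second iteration.* Let $r'=Wd'$. Then
$$r'_{q_\pm}=\delta(1\pm\xi)+\mathcal O(\delta^2),\qquad r'_j=2\delta+\mathcal O(\delta^2)\quad(j\in P'). \tag{4.8}$$
Every other component outside $I^*$ has size at most $C\delta^2$, because $\|\eta\|\le\delta^2$. So $L=P'\cup\{q_{s'}\}$, where $r'_{q_{s'}}$ is the larger of $r'_{q_\pm}$. In particular $s'=\operatorname{sign}\xi$ if $|\xi|>C\delta$.

The threshold $\tau'=\min_\pm r'_{q_\pm}$ is positive and $\mathcal O(\delta)$. Regularity makes $f_\tau(w)$ Lipschitz on the cone $0<\tau\le w$. Hence $f_{\tau'}(\max_\pm r'_{q_\pm})$ and $f_{\tau'}(r'_j)$, $j\in P'$, are $\mathcal O(\delta)$. For each fixed $s'$, placing these values at $q_{s'}$ and on $P'$ defines the new error $d''$ on all of $\mathcal K$. As $d'$ vanishes on $K$, (4.3) and (4.7) give
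$$U^Td''=\Phi_s(v)+\mathcal O(\delta),\qquad V^Td''=Q\eta+\mathcal O(\delta^3),\qquad d''=\tfrac12U\Phi_s(v)+\tfrac12VQ\eta+\mathcal O(\delta).$$
Put $m=(U^Td'')_1$ and $d^+=d''/m$. Then (4.4) yields (4.6). ∎

We call $(s,s')$ the *branch* of the double iteration. For two states, $\Delta$ denotes the difference of the corresponding quantities.

**Lemma 5.** *There is a constant $\Gamma\ge1$ such that the following hold for small $\delta$.*

*(i) Two iterations of Algorithm 1 map $\mathcal K$ into itself, and*
$$\big|\xi^+-(\gamma-\tfrac32|\xi|)\big|\le\gamma/50. \tag{4.9}$$

*(ii) Suppose that two states of $\mathcal K$ follow the same branch and satisfy*
$$\|\Delta\eta\|\le|\Delta\xi|,\qquad\|\Delta\omega\|_\infty\le\Gamma|\Delta\xi|. \tag{4.10}$$
*Then their images also satisfy (4.10), and $|\Delta\xi^+|\ge1.4\,|\Delta\xi|$.*

**Proof.** (i) On the branch actually taken, $s\xi=|\xi|$ unless $|\xi|\le C\delta$. So (4.9) follows from (4.5) and (4.6), and it gives $|\xi^+|\le5\gamma/4+\gamma/50$. Since $\|Q\|/m\le0.9$, we have $\|\eta^+\|\le0.9\delta^2+C\delta^3\le\delta^2$. Also $\|d^+\|_\infty\le1$. Finally, all the $\lambda_i$ increase by the same amount, since $\varepsilon^2m\le1/2$ for small $\varepsilon$.

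(ii) Using (4.5), (4.6), (4.10) and $\|\eta\|\le\delta^2$, we obtain
$$\begin{aligned}
|\Delta\xi^+|&\ge(1.49-C\Gamma\delta)\,|\Delta\xi|,\\
\|\Delta\eta^+\|&\le(0.9+C\Gamma\delta^2)\,|\Delta\xi|,\\
\|\Delta\omega^+\|_\infty&\le(\Gamma+C+C\Gamma\delta)\,|\Delta\xi|,
\end{aligned}$$
with $C$ independent of $\Gamma$. Take $\Gamma=5C+1$, and then $\delta$ so small that $C\Gamma\delta\le0.09$. ∎

**Proof of Theorem 2.** Let $\Omega$ consist of the $x^*\in(1,3)^{k^*}$ for which $\nu_0=x_1^*-x_2^*$ satisfies
$$\tfrac34<\nu_0<1,\qquad|x_3^*-x_4^*|<\gamma\nu_0,\qquad\|V^Tx^*\|<\delta^2\nu_0 .$$
This set is open and nonempty. With $\nu=\nu_0$, the initial state lies in $\mathcal K$. By Lemma 5(i) all later states do too, and $\nu$ at least halves every two iterations. This proves (i).

For (ii), fix all components of $x^*$ except $x_3^*$. Two initial states on this line satisfy (4.10), and $|\Delta\xi|\ge|\Delta x_3^*|$. If they follow the same branches for $T$ double iterations, Lemma 5(ii) gives
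$$|\Delta x_3^*|\le3\gamma\cdot1.4^{-T}\le1.4^{-T}. \tag{4.11}$$

It remains to count the sequences of branches compatible with a given history. The history determines every $s'$. Call a double iteration *critical* if $|\xi|\le\gamma/100$. For small $\delta$, we have $s=s'$ at all noncritical ones.

After a critical double iteration, (4.9) shows that the next four values of $\xi/\gamma$ are within $0.04$, $0.08$, $0.14$ and $0.23$ of $1$, $-\frac12$, $\frac14$ and $\frac58$, respectively. So critical double iterations are at least five apart. The number $a_T$ of subsets of $\{1,\dots,T\}$ with gaps at least five satisfies $a_T=a_{T-1}+a_{T-5}$, with $a_T=1$ for $T\le0$. Since $\frac34+(\frac34)^5<1$, induction gives $a_T\le(4/3)^{T+4}$.

By (4.11), the points of the line with a given history thus have measure at most
$$(4/3)^{T+4}\,1.4^{-T}\le4\,(20/21)^T .$$
The iteration is Borel measurable, so integrating over the other $k^*-1$ components proves (3.1). Each infinite history therefore has measure zero, and only countably many histories are eventually periodic.

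Finally, we check the claim about ties made in Section 3. The $k$-th and $(k+1)$-th magnitudes can tie only if $r'_{q_+}=r'_{q_-}$. By (4.8), the difference of these two numbers is $2\delta\xi+\mathcal O(\delta^2)$. By Lemma 5(ii), it can vanish at only one point of the line for each finite sequence of earlier branches and each current $s$. So ties occur only on a null set. Off this set all selected components are nonzero, because $f(u)\ge u-1>0$ for $u>1$. ∎

### 4.4. Piecewise linear rules

**Proof of Theorem 3.** Each of the three rules has constant shrinkage for large $u$. Moreover, there are rationals $\alpha>0$ and $\bar u>1$ such that
$$f_\tau(w)=\alpha(w-\tau)\qquad\text{for }\tau<w<\bar u\tau .$$
We reduce from the halting problem for two-counter machines started with empty counters, which is undecidable [18]. Every choice below is effective.

*Step 1: a periodic recurrence.* Represent the machine state by indicator bits, and a counter value $j$ by $X=2^{-j}$. The zero test is $(2X-1)_+$. The product of a bit $\beta$ and a number $X\in[0,1]$ is $(X+\beta-1)_+$.

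We can therefore compute a bit for each combination of state and test outcomes, and multiply it by each counter. The new counters are sums of these products with factors $\frac12$, $1$ or $2$. The new state bits are sums of the bits. So one machine step is a fixed list of gates $(L)_+$, with $L$ rational and affine, whose values lie in $[0,1]$.

Write the gate values in consecutive blocks of length $p$. Begin each block with the constants $2$ and $0$, and end it with $H$ times the halting bit, where $H=8\bar u+2$. With $n=2p$, this gives a sequence
$$a_t=\max\{0,\ L_{t\bmod p}(a_{t-n},\dots,a_{t-1})\}.$$
The first two blocks hold the initial configuration, which we may assume is not halting, with their other gates set to zero. The value $H$ appears if and only if the machine halts.

Call a window of $n$ consecutive terms *regular* if it ends before the first $H$. In a regular window, $a_t=2$ for $t\equiv0$ and $a_t=0$ for $t\equiv1\pmod p$, and all other terms lie in $[0,1]$.

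*Step 2: a time-independent homogeneous recurrence.* For a phase $\pi$ modulo $p$, choose positions $i$ and $o$ of the window that hold the constants $2$ and $0$ when the next term has phase $\pi$. For $L\in\{0,L_\pi\}$ and a constant $K$, write
$$L(a)+K(a_i-2)=L^\circ(a)+c_L,$$
with $L^\circ$ linear. For $\delta>0$, define the linear form
$$G(u)=u_o+L^\circ(u-u_o\mathbf 1)-\delta c_Lu_o .$$
If $u=\mathbf 1-\delta a$, then
$$G(u)=1-\delta\big[a_o+L(a-a_o\mathbf 1)+K(a_i-a_o-2)-\delta c_La_o\big].$$

Let $a$ be a regular window. If the next term has phase $\pi$, the bracket equals $L(a)$. Otherwise $a_i\le1$ and $a_o\ge0$, so the bracket is negative once $K$ is large and then $\delta$ is small. Taking the minimum over all $2p$ forms, the sequence $u_t=1-\delta a_t$ therefore satisfies
$$u_{t+n}=\min_GG(u_t,\dots,u_{t+n-1}) \tag{4.12}$$
on regular windows. Also $G(u)=1+O(\delta)$ whenever $a\in[0,H]^n$.

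*Step 3: the threshold as feedback.* Let $D=\operatorname{diag}(1,\dots,n)$, $Q=D^2$ and $b=\mathbf 1$. Write
$$\chi(X)=\prod_{i=1}^n(X-i^2)=\sum_{l=0}^n\chi_lX^l,\qquad\frac{\chi(X)}{X-i^2}=\sum_{l<n}\chi_{i,l}X^l .$$
For $\Lambda>n^2$, put $\bar w=\chi'(\Lambda)$ and $\bar\tau=\bar w-\chi(\Lambda)/(2\alpha)$. Fix a rational $\Lambda$ so close to $n^2$ that $\bar\tau<\bar w<\bar u\bar\tau$.

Define the matrix $Z$ by $(Zu)_i=\sum_{l<n}\chi_{i,l}\Lambda^lu_l$. It is invertible, because the polynomials $\chi(X)/(X-i^2)$ are linearly independent. We have $\langle b,Z\mathbf 1\rangle=\bar w$. For $u=(u_0,\dots,u_{n-1})$ and $u^+=(u_1,\dots,u_n)$,
$$\Lambda Zu^+=QZu+\Big(\sum_{l=0}^n\chi_l\Lambda^lu_l\Big)b. \tag{4.13}$$
Define rational vectors $b_G$ and $b_*$ by
$$\langle b_G,Zu\rangle=\langle b,Zu\rangle-\frac1{2\alpha}\Big(\sum_{l<n}\chi_l\Lambda^lu_l+\Lambda^nG(u)\Big),\qquad\langle b_*,Zu\rangle=\frac{\bar\tau}{4\delta}(u_{n-1}-u_{n-2}).$$

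Put $v=Zu$. For $a\in[0,H]^n$ we have $\langle b,v\rangle=\bar w+O(\delta)$ and $\langle b_G,v\rangle=\bar\tau+O(\delta)$. Fix a small rational $\delta$. On a regular window, $\tau=\max_G|\langle b_G,v\rangle|$ is then attained at the minimizing form in (4.12), and $\tau<\langle b,v\rangle<\bar u\tau$. So (4.13) becomes
$$Qv+2f_\tau(\langle b,v\rangle)\,b=\Lambda Zu^+. \tag{4.14}$$
On a regular window we also have $|\langle b_*,v\rangle|\le\bar\tau/2<\tau$. On the first window that ends in $H$, we have $|\langle b_*,v\rangle|\ge2\bar u\bar\tau>2\bar w$, which exceeds $\langle b,v\rangle$ and every $|\langle b_G,v\rangle|$.

*Step 4: the AIT instance.* Take $k^*=4n$ and $\ell=1$. In (4.2), let $J$ have one index for $b$, one for each $b_G$, and an index $j_*$ for $b_*$. Let $u^{(s)}$ be the window starting at $s$. Put $x^*=\frac12UZu^{(0)}+C_0\mathbf 1$ on $I^*$, with a rational $C_0$ that makes all these components at least $1$.

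For small rational $\varepsilon$, the matrix $I-\varepsilon W_0$ on $I^*\cup J$ is positive definite. Its $LDL^T$ factorization and Lagrange's four-square theorem express it as $A_0^TA_0$ with $A_0$ rational. Let $A$ be the direct sum of $A_0$ and $[I,\ 2^{-m}\mathsf H]$, where $\mathsf H$ is a Hadamard matrix of order $4^m$. For large $m$ and small $\varepsilon$ we have $M<N$ and $k\mu<\varepsilon_0$. The iterates vanish on the second block.

We claim that, up to and including the first nonregular window,
$$x^*-x^{(2s)}=(\varepsilon^2\Lambda)^sd,\qquad\operatorname{supp}d\subset I^*,\qquad U^Td=Zu^{(s)},\qquad V^Td=0 .$$
This holds for $s=0$. Assume it for a regular window. By (4.3), the vectors $r$ in the next two iterations have a computable bound independent of $s$ and $\varepsilon$. If $\varepsilon$ is small enough, and in particular $\varepsilon^2\Lambda\le1$, then Lemma 3 applies and all the $\psi_i$ are equal. Hence $U^T\psi=V^T\psi=0$.

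The first iteration selects the index of $b$, uses the threshold $\tau$ of Step 3, and gives $U^Td'=0$ and $V^Td'=Dv$. In the second iteration $r$ vanishes outside $I^*$, so no surplus component is nonzero. By (4.3) and (4.14), the new error satisfies $U^Td''=\Lambda Zu^{(s+1)}$ and $V^Td''=0$. This proves the claim.

Thus $x_{j_*}^{(t)}=0$ as long as the windows are regular. If a window ends in $H$, the next iteration selects $j_*$ strictly above the threshold, and its value is nonzero. So $x_{j_*}^{(t)}\ne0$ for some $t$ if and only if the machine halts. ∎

## 5. Related Work

**(i) On AIT algorithms.** Maleki [3] proved finite identification for the hard and soft rules with $k=k^*$. The class of rules, the case $k>k^*$ and the inclusion $I^*\subset I^{(t)}$ are due to Zeng, Lin and Xu [1]. Wang et al. [2] weakened the coherence conditions for $k=k^*$, treated noise and step sizes, and studied overestimated sparsity numerically. Liu and Barber [14] compared rules with overestimated sparsity through their optimization guarantees, and found that suitable shrinkage improves on the hard rule.

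These works bound the error or the objective. We know of no earlier result on the long-run behavior of the surplus indices. Theorem 2 shows that the inclusion in [1] cannot be strengthened to eventual periodicity by any smallness condition on $k\mu$, unless the rule is hard.

**(ii) On finite identification.** With a fixed threshold and a small step, supports and signs become constant for rules with a jump [9]. For convex penalties, identification holds under nondegeneracy [10, 11], and in degenerate cases the active set is confined between two explicit sets [12]. Xia, Tao and Yin [13, Example 5.3] exhibit a degenerate proximal gradient run that keeps a vanishing extra component forever, but its support is constant. In Theorem 2 the support has positive entropy.

For the $k$-sparse hard algorithm, convergence on general data was proved in [4, 15] under restrictions on the step size. Convergence settles the active set if the limit has $k$ nonzero components, which fails when $k>k^*$ in (1.1). Theorem 1 needs only boundedness, and it covers this case.

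**(iii) On the methods.** The two-step energy in Lemma 1 is the classical tool for proving period two in symmetric networks, due to Goles and Olivos [16] and, for continuous states, to Marcus and Westervelt [17]. The bound on the energy gap is the Łojasiewicz inequality for a quadratic. The energy alone does not decide between components that are tied in the limit. For that we need Step 3 of Lemma 1 and the descent through successive decay rates in Lemma 2.

Lemma 5 is a standard invariant-cone argument, and (4.13) is the controllable canonical form of linear control theory. The simulation of machines by piecewise linear recurrences goes back to [19, 20]. Our contribution in these parts is to realize the required feedback by an order statistic, with a symmetric Gram matrix arbitrarily close to the identity.

## 6. Conclusion

When the sparsity level is overestimated, convergence of an AIT algorithm does not control which false positives it reports. Among regular scale-invariant rules, the hard rule is the only one whose active set always becomes periodic, and its period is at most two. Every other rule admits robust chaos under the hypotheses of the known convergence theorem, already with one surplus index. For the soft, SCAD and MCP rules, whether a given false positive ever appears is undecidable.

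Theorems 2 and 3 concern the noiseless, unit-step algorithm of [1] on specially constructed matrices. We do not know how common chaos is for large random matrices, or whether the same dichotomy holds for a fixed step size below one.
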